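# The Efficiency Cost of Leave-One-Out Stability in Structural Equation Models With Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Peng's analysis of empirical likelihood weighting in structural equation models assumes that deleting one observation moves a preliminary estimator by at most $L/n$. We study what this condition costs a regular estimator of a pathwise differentiable parameter. If the condition fails with probability $o(n^{-1/2})$, the least total asymptotic variance is that of the best gradient bounded by $L$. If it fails with probability at most $\kappa n^{-1/2}$ and the efficient influence function of a scalar parameter is not bounded by $L$, the noise factor in the convolution theorem must have a bounded density. This gives the exact optimal variance when there is no side information.

For the model $Y=\Gamma X+\zeta$, with an independent error of finite Fisher information, there are two thresholds for the failure probability, taken over an auxiliary randomization at each fixed sample. Above $n^{-1}$, a single estimator attains the bounded-gradient variance at every law that has a gradient of supremum norm less than $L$. Above $n^{-1/2}$, a single estimator is efficient at every law, even with $L=0$. Neither threshold can be lowered.

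## 1. Introduction

A structural equation model (SEM) describes the covariance matrix of an observed vector by a parameter $\vartheta$, which is commonly fitted by the minimum discrepancy function (MDF) method. Wang and Peng (2023) [13] reweight the sample covariance matrix by empirical likelihood in order to use side information, such as known medians or independence of errors and covariates. Their result on independence, Theorem 3.2, imposes the following condition on the preliminary estimator. Here $T_n^{(i)}$ is the estimator $T_n$ recomputed without the $i$th observation.

**(L)** $\quad\max_{1\le i\le n}\|T_n-T_n^{(i)}\|\le L/n$.

We ask how far side information can reduce the variance of an estimator that satisfies (L), and how often (L) must be allowed to fail before it costs nothing.

Let $V(L)$ be the least second moment of a gradient of the parameter that is bounded by $L$. Allow the estimator an auxiliary randomization, and let $\gamma_n$ bound the probability that (L) fails at any given sample. For the SEM $Y=\Gamma X+\zeta$ with an independent error of finite Fisher information, Theorem 3.1 gives the following answer. The first two rows concern the laws that have a gradient of supremum norm less than $L$.

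| Failure probability | What is possible |
|---|---|
| $\gamma_n=O(n^{-1})$ | No estimator is consistent at all these laws. |
| $n^{-1}\ll\gamma_n\ll n^{-1/2}$ | The least total variance of a regular estimator is $V(L)$, and one estimator attains it at all these laws. |
| $\gamma_n=O(n^{-1/2})$ | Efficiency is impossible unless the efficient influence function is bounded by $L$. |
| $\gamma_n\gg n^{-1/2}$ | One estimator is efficient at every law, with $L=0$. |

The variance bounds hold in general semiparametric models and use only the failure probability under the true law. They follow from one inequality obtained by deleting a single observation. The same inequality refines the convolution theorem at the rate $\kappa n^{-1/2}$. For example, take the mean of a variable with variance $\sigma^2$ and essential range of length $D$, with no side information and $L=0$. The optimal asymptotic variance of regular estimators is then exactly $\sigma^2+D^2/(12\kappa^2)$.

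Minimizing variance under a bound on the influence function is the problem of Hampel (1974) [8]; see also Rieder (1994) [11]. Shen (1995) [12] treated its semiparametric form. The quantity $V(L)$ comes from this work. Our bounds on regular estimators start instead from the finite-sample condition (L), and do not assume that the estimator has an influence function. Efficient estimation in regression with an unknown error density goes back to Bickel (1982) [2].

Stability under deletion was studied by Bousquet and Elisseeff (2002) [4], and stability outside an event of small probability by Kutin and Niyogi (2002) [10]. The closest work is that of Chakraborty, Luo and Barber (2026) [5], who gave minimax bounds under worst-case and average-case stability constraints. Barber and Duchi (2014) [1] obtained minimax rates under stability in total variation. Here we obtain efficiency constants at each law and their dependence on the failure probability.

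Our constructions use randomized rounding, as did Ginart et al. (2019) [7] for data deletion and Impagliazzo et al. (2022) [9] for replicability. Uniform noise also arises in the work of Geng and Viswanath (2016) [6] on optimal additive privacy mechanisms.

Section 2 states the general bounds. Section 3 applies them to SEM and constructs the matching estimators. Section 4 proves the results of Section 2.

## 2. The main results

Let $Z_1,Z_2,\dots$ be i.i.d. with law $Q$ in a model $\mathcal P$. We estimate $\theta=\theta(Q)\in\mathbb R^q$. Write $Qg=\int g\,dQ$, let $\mathbb P_n$ be the empirical measure, and put $\mathbb G_n=\sqrt n(\mathbb P_n-Q)$. The euclidean, $L_2(Q)$ and essential supremum norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We use the usual differentiability condition.

**(D)** There is a linear space $\mathcal T\subset L_{2,0}(Q)$ such that each $s\in\mathcal T$ is the score of a path $P_{t,s}\in\mathcal P$ through $Q$, differentiable in quadratic mean, with
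$$\theta(P_{t,s})=\theta+tQ(\phi_es)+o(t).$$
The components of $\phi_e$ lie in the closure $\overline{\mathcal T}$ and have a nonsingular covariance matrix.

Thus $\phi_e$ is the efficient influence function. A *gradient* is a function $\phi\in L_{2,0}^q(Q)$ with $Q(\phi s)=Q(\phi_es)$ for all $s\in\mathcal T$. Taking infima over gradients, with $\inf\emptyset=\infty$, set
$$
L_*=\inf\|\phi\|_\infty,\qquad V(L)=\inf\{Q\|\phi\|^2:\|\phi\|_\infty\le L\}.
$$
For finite $L\ge L_*$, weak compactness and strict convexity give a unique minimizer $\phi_L$.

An estimator is a sequence $T_n=t_n(Z_1,\dots,Z_n,U)$, where $U$ is independent of the data and has a fixed law. The estimator $T_n^{(i)}$ uses $t_{n-1}$ and the same $U$. Neither symmetry nor actual dependence on $U$ is required. We call $T$ *regular with limit $W$* if, for every $s\in\mathcal T$,
$$\sqrt n\{T_n-\theta(P_{1/\sqrt n,s})\}\Longrightarrow W\quad\text{under }P_{1/\sqrt n,s}.$$
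It is *asymptotically linear* with influence function $\phi\in L_{2,0}^q(Q)$ if $T_n=\theta+\mathbb P_n\phi+o_p(n^{-1/2})$. In that case it is regular if $\phi$ is a gradient, and *efficient* if $\phi=\phi_e$.

Fix $L\in[0,\infty)$. Let $B_n$ be the event that (L) fails, and define
$$
\kappa(T)=\limsup_{n\to\infty}\sqrt n\,\Pr\nolimits_Q(B_n).
$$
The probability is over both the data and $U$. A limit without a second moment is assigned infinite variance.

**Theorem 2.1.** *Assume (D). Let $T$ be regular with limit $W$, and suppose $\kappa(T)=0$.*

*(a) We have $L\ge L_*$. If $E\|W\|^2<\infty$, then $\operatorname{Var}(W)\succeq Q(\phi\phi^\top)$ for some gradient $\phi$ with $\|\phi\|_\infty\le L$. Hence $\operatorname{trace}\operatorname{Var}(W)\ge V(L)$.*

*(b) If $q=1$, then for all $x\in\mathbb R$ and $a>0$,*
$$
\Pr(|W-x|\le a)\le 2\Phi\big(a/\sqrt{V(L)}\big)-1,
$$
*where $\Phi$ is the standard normal distribution function.*

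*Conversely, if $L\ge L_*$, some estimator, allowed to depend on $Q$, has $\kappa(T)=0$ and influence function $\phi_L$.*

For asymptotically linear estimators the restriction persists at the rate $n^{-1/2}$.

**Theorem 2.2.** *If $T$ is asymptotically linear with influence function $\phi$ and $\kappa(T)<\infty$, then $\|\phi\|_\infty\le L$.*

**Remark 2.1.** The influence function of an MDF estimator is a quadratic polynomial in the observation. Whenever it is unbounded, hypothesis (L) of [13, Theorem 3.2] fails for every $L$. Allowing an exceptional event of probability $O(n^{-1/2})$ does not restore it.

We now let $q=1$ and consider all regular estimators at the rate $n^{-1/2}$. Put $\sigma^2=Q\phi_e^2$. Let $\mathcal A$ be the class of bounded functions $g$ with $Qg^+\le1$ and $Qg^-\le1$. Write $g^\perp$ for the component of $g-Qg$ orthogonal to $\overline{\mathcal T}$. The amount by which $\phi$ leaves $[-L,L]$ is
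$$
D_L(\phi)=(\operatorname{ess\,sup}\phi-L)^++(\operatorname{ess\,sup}(-\phi)-L)^+
=\sup_{g\in\mathcal A}\{Q(\phi g)-LQ|g|\}. \tag{2.1}
$$
For the second equality, concentrate $g^+$ and $g^-$ where $\phi$ is near its extremes. Let $V(L,\kappa)$ be the infimum of $\operatorname{Var}(W)$ over estimators that are regular at $Q$ and have $\kappa(T)\le\kappa$.

**Theorem 2.3.** *Assume (D), with $q=1$, and let $0<\kappa<\infty$.*

*(a) If $T$ is regular and $\kappa(T)\le\kappa$, its limit is the sum of an $N(0,\sigma^2)$ variable and an independent variable $R$. For each $g\in\mathcal A$ with $Q(\phi_eg)>LQ|g|$, the law of $R$ has a density bounded by*
$$
\frac{\kappa+\|g^\perp\|_2/\sqrt{2\pi}}{Q(\phi_eg)-LQ|g|}. \tag{2.2}
$$

*(b) Every bounded gradient $\phi$ satisfies $V(L,\kappa)\le Q\phi^2+D_L(\phi)^2/(12\kappa^2)$.*

*(c) If there is no side information, that is, $\overline{\mathcal T}=L_{2,0}(Q)$, then*
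$$
V(L,\kappa)=\sigma^2+\frac{D_L(\phi_e)^2}{12\kappa^2}.
$$
*For general $\mathcal T$, $12\kappa^2\{V(L,\kappa)-\sigma^2\}\to D_L(\phi_e)^2$ as $\kappa\to\infty$. Infinite values are allowed in both statements.*

With side information and fixed $\kappa$, we have only the bounds (a) and (b), and do not determine $V(L,\kappa)$ exactly.

## 3. The asymptotic properties of stable estimators in SEM

We consider the SEM of [13, Example 2] without endogenous regressors,
$$
Y=\Gamma X+\zeta,\qquad X\in\mathbb R^c,\quad Y\in\mathbb R^d. \tag{3.1}
$$
The observation is $Z=(X,Y)$ and the parameter is $\vartheta=\operatorname{vec}\Gamma$, so $q=cd$. The intercept is absorbed in $\zeta$. The matrix $\Sigma_x=\operatorname{Var}(X)$ is finite and nonsingular.

### 3.1. Examples and side information

**Example 1 (known medians).** Assume $\operatorname{Cov}(X,\zeta)=0$ and finite fourth moments. Suppose it is known that $Qu=0$, where $u$ is a bounded vector function with nonsingular covariance matrix. Known medians of continuous covariates give such constraints.

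Take for $\mathcal T$ the bounded centered functions orthogonal to $u$. Then $\phi_e$ differs by a bounded function from the least squares influence function
$$\Sigma_x^{-1}(X-EX)\otimes(\zeta-E\zeta).$$
Also $g^\perp=Q(gu^\top)\{Q(uu^\top)\}^{-1}u$ has bounded norm over $g\in\mathcal A$. If a coordinate of the least squares influence function is unbounded, the infimum of (2.2) is therefore zero. No regular estimator of that coordinate has $\kappa(T)<\infty$, for any $L$.

**Example 2 (independence).** Let $\mathcal P$ consist of all laws (3.1) in which $\zeta$ is independent of $X$ and has a density $f$ with finite Fisher information. Put
$$\ell=-\nabla f/f,\qquad \mathcal I=E\,\ell(\zeta)\ell(\zeta)^\top,\qquad S=X\otimes\ell(\zeta).$$
The usual regression paths have scores $t^\top S+a(X)+b(\zeta)$. Here $t\in\mathbb R^q$, the functions $a,b$ are bounded and centered, and $b$ is smooth with bounded derivatives. Condition (D) holds with
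$$\phi_e=\Sigma_x^{-1}(X-EX)\otimes\mathcal I^{-1}\ell(\zeta).$$
The gradients are the square-integrable solutions of
$$
E(\phi\mid X)=0,\qquad E(\phi\mid\zeta)=0,\qquad E(\phi S^\top)=I_q. \tag{3.2}
$$
Step 1 in the proof of Lemma 3.1 shows that the bounded solutions are dense among all solutions. Thus $L_*<\infty$, and $V(L)\downarrow Q\|\phi_e\|^2$ as $L\to\infty$. Unlike known medians, independence therefore permits (L) with unbounded data.

**Example 3 (a normal law).** In Example 2, let $c=d=1$, and let $X$ and $\zeta$ be standard normal under $Q$. Least squares has asymptotic variance one. Write $[y]_M=\max(-M,\min(y,M))$.

A gradient bounded by $L$ satisfies $1=E(\phi X\zeta)\le2L/\pi$. Equality forces $\phi=L\operatorname{sign}(X\zeta)$, which satisfies (3.2) when $L=\pi/2$. Hence
$$L_*=\pi/2,\qquad V(L_*)=\pi^2/4.$$
For $L>L_*$, choose $a>0$ with $E([aX\zeta]_LX\zeta)=1$. The function $[aX\zeta]_L$ is a gradient by symmetry. It minimizes $\phi^2-2aX\zeta\phi$ pointwise over $|\phi|\le L$, so it equals $\phi_L$. Since $\phi_e=X\zeta$ is unbounded, $V(L)>1$ for every finite $L$.

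At the rate $n^{-1/2}$ we have, for each fixed $L$,
$$
V(L,\kappa)-1\sim\frac{4\log^2\kappa}{3\kappa^2},\qquad\kappa\to\infty. \tag{3.3}
$$
To prove this, use $p_M=\Pr(X\zeta>M)=e^{-M(1+o(1))}$ and fix $\eta\in(0,1)$.

For the lower bound, take $M=(2-\eta)\log\kappa$ and $g=p_M^{-1}\operatorname{sign}(X\zeta)\mathbf 1[|X\zeta|>M]$ in (2.2). The numerator is $\kappa(1+o(1))$ and the denominator is at least $2(M-L)$. A density bounded by $C$ has variance at least $1/(12C^2)$.

For the upper bound, take $M=(2+\eta)\log\kappa$ and $\phi=[X\zeta]_M/E([X\zeta]_MX\zeta)$ in Theorem 2.3(b). Then $Q\phi^2=1+o(\kappa^{-2})$ and $D_L(\phi)\sim2M$. Letting $\eta\downarrow0$ gives (3.3).

### 3.2. The asymptotic properties

From now on in this section, $\mathcal P$ is the model of Example 2, with the topology of weak convergence. Call an estimator *$(L,\gamma_n)$-stable* if, for all large $n$ and every fixed sample, the probability over $U$ that (L) fails is at most $\gamma_n$. Then $\Pr_P(B_n)\le\gamma_n$ under every law $P$.

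**Theorem 3.1.** *In the model of Example 2, fix $L>0$ and a sequence $\gamma_n\ge0$. Let $\mathcal P_L=\{P\in\mathcal P:L_*(P)<L\}$.*

*(a) If $n\gamma_n=O(1)$, no $(L,\gamma_n)$-stable estimator is consistent at every $P\in\mathcal P_L$.*

*(b) If $n\gamma_n\to\infty$, a single $(L,\gamma_n)$-stable estimator is asymptotically linear at every $P\in\mathcal P_L$, with the influence function $\phi_L$ of that law. If also $\sqrt n\gamma_n\to0$, no $(L,\gamma_n)$-stable estimator regular at $P$ has a smaller total asymptotic variance.*

*(c) If $\sqrt n\gamma_n=O(1)$, no $(L,\gamma_n)$-stable estimator is efficient at a law where $\|\phi_e\|_\infty>L$.*

*(d) If $\sqrt n\gamma_n\to\infty$, a single $(0,\gamma_n)$-stable estimator is efficient at every $P\in\mathcal P$.*

Parts (b) and (d) are existence results, with no claim about computation. Their building block satisfies (L) exactly and works on a fixed neighborhood.

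**Lemma 3.1.** *Let $\phi$ be a gradient at $Q\in\mathcal P$ with $\|\phi\|_\infty<L$ and $Q\|\phi\|^2<v$. There are an open set $O\subset\mathcal P$ containing $Q$ and a nonrandomized estimator with the following properties. It satisfies (L) at every sample of every size. Uniformly over $P\in O$,*
$$
T_n=\vartheta(P)+\mathbb P_n\varphi_P+O_p(n^{-1}), \tag{3.4}
$$
*where $\varphi_P$ is a gradient at $P$, bounded by $L$, with $P\|\varphi_P\|^2\le v$.*

**Proof.** Write $\vartheta_0=\operatorname{vec}\Gamma_0=\vartheta(Q)$.

*Step 1: approximation of the gradient.* Regard $\phi$ as a function of $(X,\zeta)$. Take finite smooth partitions of unity $\{\alpha_j\}$ on $\mathbb R^c$ and $\{\beta_l\}$ on $\mathbb R^d$, whose members are constant outside a compact set. Omitting terms with a zero denominator, put
$$
w(x,e)=\sum_{j,l}\alpha_j(x)\beta_l(e)\,
\frac{E\{\alpha_j(X)\beta_l(\zeta)\phi\}}{E\alpha_j(X)\,E\beta_l(\zeta)}.
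$$
By independence, $\phi\mapsto w$ is an $L_2$ contraction and $\sup\|w\|\le\|\phi\|_\infty$. As the partitions become fine on increasing compact sets, $w\to\phi$ in $L_2$. This holds for compactly supported continuous functions and extends by density.

By (3.2), $Ew(x,\zeta)=0$ and $Ew(X,e)=0$ for all $x,e$. We may therefore center each factor $\alpha_j(x)$ and $\beta_l(e)$ without changing $w$.

Next replace each centered factor $a(x)$ by $\omega(x)\{a(x)-Q(\omega a)/Q\omega\}$, where $0\le\omega\le1$ is continuous with compact support. As $\omega\uparrow1$, the result is $\omega w$ plus a uniformly vanishing term. Finally multiply by the inverse of its covariance with $S$, a matrix which tends to $I_q$.

These operations approximate any gradient in $L_2$ by bounded gradients. For our $\phi$ they preserve the two strict inequalities. So we may assume
$$
\phi(z)=\sum_{k=1}^m a_k(x)b_k(y-\Gamma_0x),\qquad\sup_z\|\phi(z)\|<L.
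$$
Here the $a_k$ are continuous with compact support, the $\mathbb R^q$-valued $b_k$ are bounded with bounded derivatives of all orders, and all factors are centered under $Q$.

*Step 2: an estimating equation.* Choose a continuous compactly supported $a_0$ with $Qa_0=1$. Define
$$
H_\vartheta(z,z')=\frac12\sum_{k=1}^m\{a_k(x)a_0(x')-a_0(x)a_k(x')\}\{b_k(y-\Gamma x)-b_k(y'-\Gamma x')\}.
$$
This kernel is symmetric. It is bounded, together with its first two derivatives in $\vartheta$. For a probability measure $\mu$, put
$$
M(\vartheta,\mu)=\iint H_\vartheta\,d\mu\,d\mu,\qquad
h(z;\vartheta,\mu)=2\int H_\vartheta(z,z')\,d\mu(z'),
$$
and let $\dot M$ be the derivative of $M$ in $\vartheta$. At $P\in\mathcal P$ and $\vartheta=\vartheta(P)$, independence and integration by parts give
$$
M=0,\qquad
h=\sum_k\{a_k(X)Pa_0-a_0(X)Pa_k\}\{b_k(\zeta)-Eb_k(\zeta)\},\qquad
\dot M=-P(hS^\top). \tag{3.5}
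$$
In particular, $h=\phi$ and $\dot M=-I_q$ at $(\vartheta_0,Q)$.

Let $g$ list the functions $a_j(x)$, $a_j(x)b_k(y-\Gamma x)$ and their first $\vartheta$-derivatives, evaluated at $\vartheta_0$, for $0\le j\le m$ and $1\le k\le m$. It is bounded and continuous. Put $r(\mu)=\|\mu g-Qg\|$. For some constant $C$,
$$
\|M(\vartheta_0,\mu)\|\le Cr(\mu),
$$
$$
\|\dot M(\vartheta,\mu)+I_q\|+\sup_z\|h(z;\vartheta,\mu)-\phi(z)\|
\le C\{r(\mu)+\|\vartheta-\vartheta_0\|\}.
$$
Let $r_0$ be small and $r(\mu)<r_0$. Then $\vartheta\mapsto\vartheta+M(\vartheta,\mu)$ maps the ball $\|\vartheta-\vartheta_0\|\le2Cr_0$ into itself and has Lipschitz constant at most $1/2$ there. Its unique fixed point $\tau(\mu)$ satisfies $\|\tau(\mu)-\vartheta_0\|\le2Cr(\mu)$. Set
$$
\varphi_\mu(z)=-\dot M(\tau(\mu),\mu)^{-1}h(z;\tau(\mu),\mu).
$$
Then $\sup_z\|\varphi_\mu(z)-\phi(z)\|\le C'r(\mu)$. Decreasing $r_0$, we obtain $\sup_z\|\varphi_\mu(z)\|\le L'$ for a constant $L'<L$.

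*Step 3: stability at every sample.* For $\epsilon>0$, define
$$
\chi(r)=\min\{1,\epsilon\log^+(r_0/(2r))\},\qquad
F(\mu)=\vartheta_0+\chi(r(\mu))\{\tau(\mu)-\vartheta_0\},
$$
with $F(\mu)=\vartheta_0$ when $r(\mu)\ge r_0/2$. The cutoff equals one on an interval $[0,r_1]$, and $|r\chi'(r)|\le\epsilon$.

Along $\mu_t=(1-t)\mu+t\delta_z$, implicit differentiation gives $d\tau(\mu_t)/dt=\varphi_{\mu_t}(z)/(1-t)$ wherever $r(\mu_t)<r_0$. Also $t\mapsto r(\mu_t)$ is Lipschitz with constant $2\sup\|g\|$. Hence, for small $\epsilon$ and almost every $t\in[0,1)$,
$$
\Big\|\frac d{dt}F(\mu_t)\Big\|\le\frac{L'}{1-t}+4C\epsilon\sup\|g\|\le\frac L{1-t}.
$$
Take $T_n=F(\nu_n)$, where $\nu_n=(Q+n\mathbb P_n)/(n+1)$. Restoring a deleted observation moves along such a segment from $t=0$ to $t=1/(n+1)$. Thus
$$\|T_n-T_n^{(i)}\|\le L\log(1+1/n)\le L/n.$$

*Step 4: the expansion.* We first check that $P\mapsto\vartheta(P)$ is continuous. Suppose $P_j\to P$ but $\Gamma_j\not\to\Gamma$, and put $\lambda_j=\max(1,\|\Gamma_j-\Gamma\|)$. Along a subsequence, $(\Gamma-\Gamma_j)/\lambda_j\to A\ne0$ and $1/\lambda_j\to t$. Independence passes to weak limits, so $t\zeta+AX$ is independent of $X$ under $P$. This forces $AX$ to be constant, contradicting the nonsingularity of $\Sigma_x$.

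We can therefore choose $O$ so that, for $P\in O$,
$$r(P)<r_1/2,\qquad \tau(P)=\vartheta(P),\qquad P\|\varphi_P\|^2\le v.$$
By (3.5), $\varphi_P$ is a gradient at $P$. Both $M$ and $\dot M$ are quadratic polynomials in finitely many averages of uniformly bounded functions. Chebyshev's inequality gives, uniformly on $O$,
$$
M(\vartheta(P),\nu_n)=\mathbb P_nh(\cdot\,;\vartheta(P),P)+O_p(n^{-1}),\qquad
\dot M(\vartheta(P),\nu_n)=\dot M(\vartheta(P),P)+O_p(n^{-1/2}),
$$
and $\Pr_P(r(\nu_n)<r_1)\to1$. On this last event $T_n=\tau(\nu_n)$, and the contraction property gives
$$\|T_n-\vartheta(P)\|\le2\|M(\vartheta(P),\nu_n)\|=O_p(n^{-1/2}).$$
A Taylor expansion of $M(T_n,\nu_n)=0$ now proves (3.4). $\square$

We shall repeatedly use a fact about rounding. If some numbers $x$ lie in an interval of length $\lambda$, and $U$ is uniform on $(0,1)$, then the integers $\lfloor x+U\rfloor$ all agree except with probability at most $\lambda$.

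**Proof of Theorem 3.1.** (a) Let $X$ be uniform on $\{-1,1\}^c$. Fix an integer $N>\sqrt q/L$. Give $\zeta$ independent coordinates with density proportional to
$$(2+\cos2\pi Ne)\exp\{-e^2/(2s^2)\}.$$
The function $w=X\otimes(\sin2\pi N\zeta_j)_{j\le d}$ satisfies the first two equations of (3.2), and
$$E(wS^\top)=2\pi N\,E(\cos2\pi N\zeta_1)\,I_q.$$
Since $E\cos2\pi N\zeta_1\to1/4$ as $s\to\infty$, we have $L_*\le\sqrt q/N<L$ for large $s$.

Let $P$ have $\Gamma=0$, and let $P'$ have one entry of $\Gamma$ equal to one and the others zero. Both are in $\mathcal P_L$. The cosine factor is invariant under integer shifts, so their total variation distance $\delta$ tends to zero as $s\to\infty$.

Couple samples from $P$ and $P'$ so that they differ in at most $2\delta n$ positions, with probability tending to one. Change these positions one at a time. Consecutive samples share a leave-one-out subsample. If (L) holds at all samples in the chain, the first and last estimates therefore differ by at most $4L\delta$. The conditional probability that (L) fails somewhere is at most $(2\delta n+1)\gamma_n$.

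Fix $s$ so large that both bounds are below $1/2$ for large $n$. Since $\|\vartheta(P)-\vartheta(P')\|=1$, the estimator cannot be consistent at both laws.

(b) Let $Q\in\mathcal P_L$, and let $v>V(L)$ be rational. Mixing $\phi_L$ with a small proportion of a gradient of supremum norm less than $L$ gives a gradient to which Lemma 3.1 applies. The space $\mathcal P$ is second countable, so for each $v$ we can pass to a countable subcover. This gives estimators $T^j$, open sets $O_j$ and variance bounds $v_j$ as in the lemma, with
$$
\inf\{v_j:P\in O_j\}=V(L)\quad\text{at every }P\in\mathcal P_L. \tag{3.6}
$$

Choose continuous functions $f_1,f_2,\dots$ with values in $[0,1]$ whose integrals generate the weak topology. Let $U_0,U_1,\dots$ be independent uniforms. Choose integers $J_n\uparrow\infty$ so slowly that
$$J_n^2=o\big(\min(n\gamma_n,\sqrt n)\big),$$
and that the remainders in (3.4) are $o_p(n^{-1/2})$ uniformly over $j\le J_n$ and $P\in O_j$. For $n\ge4$, put
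$$
N=2^{\lfloor\log_2n-U_0\rfloor},\qquad J=J_N,\qquad
m_l=\lfloor J\,\mathbb P_nf_l+U_l\rfloor,\quad l\le J.
$$
Note that $n/4<N\le n$. Consider the indices $j\le J$ for which
$$\{P\in\mathcal P:|J\,Pf_l-m_l|\le1\text{ for all }l\le J\}\subset O_j.$$
Let $\hat j$ be the first of them that minimizes $v_j$, or $1$ if there is none. Set $T_n=T_n^{\hat j}$. The choice depends only on the integers $J,m_1,\dots,m_J$, so it is measurable.

Fix a sample. The values of $N$ at sizes $n$ and $n-1$ differ with probability at most $2/(n-1)$. The full and leave-one-out averages of $f_l$ all lie in an interval of length $1/(n-1)$. Thus some deletion changes $\hat j$ with probability at most
$$(2+J_n^2)/(n-1)=o(\gamma_n).$$
Each $T^j$ satisfies (L), so $T$ is $(L,\gamma_n)$-stable.

Now fix $P\in\mathcal P_L$. Let $j^*$ be the index obtained by using $Pf_l$ in place of $\mathbb P_nf_l$. It is independent of the data, and $\Pr_P(\hat j\ne j^*)\le J_n^2/\sqrt n\to0$. The set used to select $j^*$ contains $P$ and lies in
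$$\{P':|P'f_l-Pf_l|\le2/J\text{ for all }l\le J\}.$$
By (3.6), $P\in O_{j^*}$ for large $n$ and $v_{j^*}\to V(L)$, uniformly in the randomization.

Since $\phi_L$ is the point of least norm in a convex set containing the influence function $\varphi_P^{j^*}$,
$$
P\|\varphi_P^{j^*}-\phi_L\|^2\le v_{j^*}-V(L)\to0.
$$
Conditioning on the randomization and using (3.4) gives $T_n=\vartheta(P)+\mathbb P_n\phi_L+o_p(n^{-1/2})$. The optimality assertion is Theorem 2.1(a).

(c) This follows from Theorem 2.2.

(d) Repeat (b), but let each $T^j$ satisfy (L) with its own finite constant $L_j$. Bounded gradients are dense, so (3.6) now holds throughout $\mathcal P$ with $P\|\phi_e\|^2$ in place of $V(L)$. The selected estimator is efficient everywhere.

Require also that $J_n\max_{j\le J_n}L_j=o(\sqrt n\gamma_n)$. Replace each coordinate $x$ of the estimator by $\rho\lfloor x/\rho+U'\rfloor$, where $\rho=1/(J\sqrt N)$ and $U'$ is a further independent uniform. This changes the estimator by $o(n^{-1/2})$. At any fixed sample, the probability that some deletion changes the rounded value is at most
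$$
\frac{2+J_n^2}{n-1}+\frac{2qJ_n\max_{j\le J_n}L_j}{\sqrt n}=o(\gamma_n).\qquad\square
$$

## 4. Proofs

We begin with two general lemmas and deduce the theorems of Section 2 from them. The first is the joint form of the convolution theorem; see Bickel et al. (1993) [3, Section 3.3]. Write $Gh$ for the Gaussian limit of $\mathbb G_nh$, and put $W_n=\sqrt n(T_n-\theta)$.

**Lemma 4.1.** *Assume (D) and let $T$ be regular. For every $h\in\overline{\mathcal T}$,*
$$
(W_n-\mathbb G_n\phi_e,\ \mathbb G_n\phi_e,\ \mathbb G_nh)\Longrightarrow(R,\ G\phi_e,\ Gh),
$$
*where $R$ is independent of $(G\phi_e,Gh)$.*

**Proof.** We recall the standard argument, which is unaffected by randomization. By Le Cam's third lemma, joint subsequential limits satisfy
$$
E\exp(iu^\top W+Gs-Qs^2/2)=E\exp(iu^\top W)\exp\{iu^\top Q(\phi_es)\}.
$$
This holds for $s\in\mathcal T$, and by approximation for $s$ in the span of $h$ and the components of $\phi_e$. Continue analytically to $s=-iu^\top\phi_e+ivh$. The joint characteristic function of $(R,Gh)$ then factorizes and does not depend on the subsequence. Replacing $h$ by linear combinations of $h$ and the components of $\phi_e$ gives the assertion. $\square$

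The second lemma is the deletion inequality. It requires neither (D) nor regularity.

**Lemma 4.2.** *Suppose $\kappa(T)\le\kappa<\infty$. Let $\phi\in L_{2,0}^q(Q)$ and $R_n=W_n-\mathbb G_n\phi$. Let $\xi:\mathbb R^q\to[0,1]$ be twice continuously differentiable with compactly supported gradient, and put*
$$b_n=\sqrt n\{E\xi(R_{n-1})-E\xi(R_n)\}.$$
*Then for every $g\in\mathcal A$,*
$$
E\nabla\xi(R_n)^\top Q(\phi g)+E\{\xi(R_n)\mathbb G_ng\}
\le LQ|g|\,E\|\nabla\xi(R_n)\|+\kappa+b_nQg+o(1). \tag{4.1}
$$
*Moreover, the partial sums of $\sum b_n/\sqrt n$ are bounded. In particular, $\liminf_n b_nQg\le0$.*

**Proof.** Let $R_n^{(i)}$ be the statistic $R_{n-1}$ computed without $Z_i$, and put
$$\Delta_i=\sqrt n\{\xi(R_n^{(i)})-\xi(R_n)\}.$$
The variable $R_n^{(i)}$ is independent of $Z_i$ and has the law of $R_{n-1}$. Therefore
$$
E\Big\{\frac1n\sum_{i=1}^n g(Z_i)\Delta_i\Big\}=b_nQg-E\{\xi(R_n)\mathbb G_ng\}. \tag{4.2}
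$$
We bound the left side from below, separately on $B_n^c$ and $B_n$.

With $d_i=(n-1)(T_n-T_n^{(i)})$, direct calculation gives
$$
R_n^{(i)}=\sqrt{1-1/n}\,R_n+\frac{\phi(Z_i)-\mathbb P_n\phi-d_i}{\sqrt{n-1}}.
$$
On $B_n^c$ we have $\|d_i\|\le L$. Since $\nabla\xi$ has compact support, multiplying the argument by $\sqrt{1-1/n}$ changes both $\xi$ and $\nabla\xi$ by $O(1/n)$, uniformly. Taylor's formula and $Q\|\phi\|^2<\infty$ yield
$$
\Delta_i=\nabla\xi(R_n)^\top\{\phi(Z_i)-d_i\}+e_i,\qquad
\max_iE(|e_i|\mathbf 1_{B_n^c})=O(n^{-1/2}).
$$
The averages $\mathbb P_n(\phi g)$ and $\mathbb P_n|g|$ converge in mean, and $\Pr(B_n)\to0$. The contribution of $B_n^c$ to (4.2) is thus at least
$$
E\nabla\xi(R_n)^\top Q(\phi g)-LQ|g|\,E\|\nabla\xi(R_n)\|-o(1).
$$

On $B_n$, use only $0\le\xi\le1$:
$$
\frac1n\sum_ig(Z_i)\Delta_i
\ge-\sqrt n\big[\xi(R_n)\mathbb P_ng^++\{1-\xi(R_n)\}\mathbb P_ng^-\big]
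\ge-\sqrt n-|\mathbb G_ng^+|-|\mathbb G_ng^-|.
$$
By the Cauchy–Schwarz inequality, this contributes at least
$$-\sqrt n\Pr(B_n)-O(\Pr(B_n)^{1/2})\ge-\kappa-o(1).$$
This proves (4.1). Finally, $\sum b_n/\sqrt n$ telescopes, while $\sum n^{-1/2}$ diverges. $\square$

**Proof of Theorem 2.1.** Apply Lemma 4.2 with $\phi=0$ and $\kappa=0$. By rescaling, the restrictions $g\in\mathcal A$ and $0\le\xi\le1$ can be replaced by boundedness, and
$$
E\{\xi(W_n)\mathbb G_ng\}\le LQ|g|\,E\|\nabla\xi(W_n)\|+b_nQg+o(1). \tag{4.3}
$$
For $s\in\mathcal T$, Lemma 4.1, uniform integrability and Gaussian integration by parts give
$$
E\{\xi(W_n)\mathbb G_ns\}\to E\nabla\xi(W)^\top Q(\phi_es). \tag{4.4}
$$

(a) Choose a smooth, compactly supported, 1-Lipschitz map $\Xi:\mathbb R^q\to\mathbb R^q$ that is the identity near zero. A radial map will do. Put $\Xi_K(x)=K\Xi(x/K)$. Define $\psi_n\in L_{2,0}^q(Q)$ by
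$$Q(\psi_ng)=E\{\Xi_K(W_n)\mathbb G_ng\},\qquad g\in L_2(Q).$$
Since $\mathbb G_n$ is an isometry on $L_{2,0}(Q)$, we have $Q(\psi_n\psi_n^\top)\preceq\operatorname{Var}\Xi_K(W_n)$.

Average $\psi_2,\dots,\psi_N$ with weights proportional to $n^{-1/2}$, and let $\psi^K$ be a weak subsequential limit as $N\to\infty$. The corresponding averages of $b_n$ tend to zero, for every test function. Apply (4.3) and (4.4) with $\xi=a^\top\Xi_K$, where $\|a\|=1$. For bounded $g$ and $s\in\mathcal T$, we obtain
$$
a^\top Q(\psi^Kg)\le LQ|g|,\qquad
Q(\psi^Ks)=E\{\dot\Xi_K(W)\}\,Q(\phi_es),
$$
where $\dot\Xi_K$ is the Jacobian. The first relation gives $\|\psi^K\|_\infty\le L$. Convexity and weak lower semicontinuity give $Q\{\psi^K(\psi^K)^\top\}\preceq\operatorname{Var}\Xi_K(W)$.

Let $\phi$ be a weak subsequential limit of $\psi^K$ as $K\to\infty$. It is bounded by $L$. It is a gradient because $E\dot\Xi_K(W)\to I_q$. If $E\|W\|^2<\infty$, then $\operatorname{Var}\Xi_K(W)\to\operatorname{Var}(W)$ by dominated convergence. This proves (a).

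(b) Apply the minimax theorem to
$$Q\phi^2-2Q\{\phi(s+t)\}+2Q(\phi_es).$$
Here $\phi$ ranges over the weakly compact convex set $\{\phi\in L_2(Q):|\phi|\le L\}$, and $(s,t)$ over $\mathcal T\times\mathbb R$. The min–sup is $V(L)$. For fixed $y=s+t$, the minimum is attained at $\phi=[y]_L$. With $g=y-[y]_L$, it equals
$$2Q(\phi_es)-2LQ|g|-Q(y-g)^2.$$
Truncating $g$, we conclude that
$$
V(L)\le\sup_{s\in\mathcal T,\ g\text{ bounded}}\big[2\{Q(\phi_es)-LQ|g|\}-\operatorname{Var}_Q(s-g)\big]. \tag{4.5}
$$

Let $\xi$ be as in Lemma 4.2 and nondecreasing from 0 to 1. Put $I=\Phi'\circ\Phi^{-1}$. By the Neyman–Pearson lemma, $E(AN)\le I(EA)$ whenever $0\le A\le1$ and $N$ is standard normal. Subtract (4.3) from (4.4). Pass to a subsequence on which $\limsup b_nQg\le0$ and $(W_n,\mathbb G_n(s-g))$ converges in law. This gives
$$
\{Q(\phi_es)-LQ|g|\}\,E\xi'(W)\le\sqrt{\operatorname{Var}_Q(s-g)}\;I(E\xi(W)).
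$$
Together with (4.5) and the inequality $2\lambda y-y^2\le\lambda^2$, it implies
$$\sqrt{V(L)}\,E\xi'(W)\le I(E\xi(W)).$$
Apply this to all translates of $\xi$. With $H(x)=E\xi(W+x)$, the function $\Phi^{-1}\circ H$ is Lipschitz with constant $V(L)^{-1/2}$. Hence
$$H(x+2a)-H(x)\le2\Phi\big(a/\sqrt{V(L)}\big)-1.$$
Let $\xi$ tend to the indicator of $(0,\infty)$. The bound follows for half-open intervals of length $2a$, and then for closed intervals by continuity in $a$.

For the converse, take $T_n=\theta+(1-n^{-1/3})\mathbb P_n\phi_L$. Write $\mathbb P_n^{(i)}$ for the empirical measure without $Z_i$. For large $n$,
$$
n\|T_n-T_n^{(i)}\|\le L-Ln^{-1/3}+2\|\mathbb P_n^{(i)}\phi_L\|.
$$
Since $L\ge L_*>0$, Hoeffding's inequality gives $\Pr(B_n)\le Cn\exp(-n^{1/3}/C)$ for a constant $C$. Thus $\kappa(T)=0$. $\square$

**Proof of Theorem 2.2.** For a unit vector $a$, apply Lemma 4.2 to $a^\top T$ and $a^\top\phi$, with $\xi$ nondecreasing. Here $R_n\to0$ in probability, so $E\{\xi(R_n)\mathbb G_ng\}\to0$. For every $g\in\mathcal A$,
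$$
\xi'(0)\{Q(a^\top\phi\,g)-LQ|g|\}\le\kappa(T).
$$
As $\xi'(0)$ can be arbitrarily large, (2.1) gives $D_L(a^\top\phi)=0$. Let $a$ run through a countable dense subset of the unit sphere. $\square$

**Proof of Theorem 2.3.** (a) Take $\phi=\phi_e$ in Lemma 4.2. By Lemma 4.1, the component of $g-Qg$ in $\overline{\mathcal T}$ contributes $o(1)$ to $E\{\xi(R_n)\mathbb G_ng\}$. For the other component,
$$
E\{\xi(R_n)\mathbb G_ng^\perp\}\ge-E(\mathbb G_ng^\perp)^-\longrightarrow-\|g^\perp\|_2/\sqrt{2\pi}.
$$
For nondecreasing $\xi$, inequality (4.1) therefore yields
$$
\{Q(\phi_eg)-LQ|g|\}\,E\xi'(R)\le\kappa+\|g^\perp\|_2/\sqrt{2\pi}.
$$
The derivative $\xi'$ can be any smooth compactly supported probability density. So the law of $R$ is at most (2.2) times Lebesgue measure.

(b) Choose $0\le L'<L$, or $L'=0$ if $L=0$. Put
$$\phi_1=[\phi]_{L'},\qquad \phi_2=\phi-\phi_1,\qquad D=D_{L'}(\phi),\qquad m=Q\phi_1=-Q\phi_2.$$
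Define
$$
A_n=\mathbb P_n\phi_1+m\sum_{j=1}^n\frac1j,\qquad
C_n=\mathbb P_n\phi_2-m\sum_{j=1}^n\frac1j .
$$
Then $A_n+C_n=\mathbb P_n\phi$, and
$$
n(A_n-A_n^{(i)})=\phi_1(Z_i)-(\mathbb P_n^{(i)}-Q)\phi_1,\qquad
n(C_n-C_n^{(i)})=\phi_2(Z_i)-(\mathbb P_n^{(i)}-Q)\phi_2.
$$
By Hoeffding's inequality, all the centered averages are at most $n^{-1/3}$ in absolute value, except with probability $o(n^{-1/2})$. When this holds and $n$ is large, $A_n$ satisfies (L). Also $C_n$ and all the $C_n^{(i)}$ lie in an interval of length $(D+2n^{-1/3})/n$.

If $D=0$, use $T_n=\theta+A_n$. Otherwise take independent uniforms $U_0,U_1$, and put
$$
\rho_n=\frac{D}{\kappa\lfloor n^{1/4}+U_0\rfloor^2},\qquad
T_n=\theta+A_n+\rho_n\Big(\Big\lfloor\frac{C_n}{\rho_n}+U_1\Big\rfloor-U_1+\frac12\Big).
$$
We have $\Pr(\rho_n\ne\rho_{n-1})=O(n^{-3/4})$, and $\sqrt n\rho_n\to D/\kappa$ uniformly in $U_0$. The rounding fact of Section 3.2 gives $\kappa(T)\le\kappa$.

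Given the data and $U_0$, the difference $T_n-\theta-\mathbb P_n\phi$ is uniform on an interval of length $\rho_n$ centered at zero. Since $\phi$ is a gradient, $T$ is regular, with limiting variance $Q\phi^2+D^2/(12\kappa^2)$. Let $L'\uparrow L$.

(c) A density bounded by $C$ has variance at least $1/(12C^2)$. By (a), for every $g\in\mathcal A$,
$$
V(L,\kappa)\ge\sigma^2+\frac{\big[\{Q(\phi_eg)-LQ|g|\}^+\big]^2}{12\big(\kappa+\|g^\perp\|_2/\sqrt{2\pi}\big)^2}.
$$
Without side information $g^\perp=0$, and we take the supremum over $g$, using (2.1). In general, multiply the excess variance by $12\kappa^2$, let $\kappa\to\infty$, and then take that supremum. This proves both assertions if $D_L(\phi_e)=\infty$. Otherwise $\phi_e$ is bounded, and (b) with $\phi=\phi_e$ supplies the matching upper bound. $\square$
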